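# GLOBAL QUADRATIC CONVERGENCE OF A MONOTONE M-MATRIX ITERATION FOR DIAGONALLY DOMINANT SYSTEMS OF BOUNDED RELATIVE CURVATURE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study $F(x)=0$ in $\mathbb R^n$ on the order interval between a subsolution and a supersolution. We assume that $F'(x)$ is a nonsingular M-matrix with nonnegative row sums, and that each $F_i''$ is bounded by $\beta$ times a quadratic form built from the $i$-th row of $F'$. Neither convexity nor symmetry is required. A Newton-like iteration, with one M-matrix system per step, increases to the solution $x^*$. The numbers $q_k=1-\exp(-\beta\|x^*-x_k\|_\infty)$ satisfy $q_{k+1}\le q_k^2$ from the first step on. Hence an error $R$ is reduced to $\varepsilon\le1/\beta$ in $\lceil\beta R/\ln2+\log_2\ln(2/(\beta\varepsilon))\rceil$ steps, whatever the dimension and the condition number. For $\beta R\ge1$ and large $n$, this count is optimal up to a factor two and an additive constant, even among randomized methods that use all derivatives. We deduce almost linear operation counts for the Perron eigenpair of a nonnegative tensor of fixed order, and for equilibria of CES exchange economies with bounded elasticities greater than one. These counts depend polylogarithmically on the accuracy and on a known bound for the ratios of the components of a positive solution.

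**KEY WORDS AND PHRASES.** Monotone convergence, M-matrix, partial ordering in $\mathbb R^n$, Newton-like method, self-concordance, oracle complexity.

**AMS SUBJECT CLASSIFICATION CODES.** 65H10, 65Y20, 47H07.

## 1. INTRODUCTION.

Many equilibrium problems lead to a system
$$F(x)=0,\qquad F:D\subset\mathbb R^n\to\mathbb R^n,\tag{1.1}$$
in which $F_i$ increases with $x_i$ and decreases with the other unknowns. Nonlinear networks, discretized elliptic equations, stochastic games and markets with gross substitutes are of this kind. We consider iterations
$$x_{k+1}=x_k-\gamma_kH_kF(x_k),\qquad H_k=B_k^{-1}.\tag{1.2}$$

Broyden [1] obtained $B_k$ by secant updates. Sen, Chattopadhyay and Saha [2] proposed to take M-matrices for $B_k$ and to argue in the componentwise order instead of a norm. Their theorem, for isotone $F$, assumes no convexity, but it imposes inequalities on all the later matrices and step lengths. Two questions remain. Can $B_k$ and $\gamma_k$ be prescribed from a verifiable property of $F$? Does the order then give a result that estimates in a ball cannot give?

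The classical monotone Newton theorem [3, §13.3] requires order-convexity. The usual estimate for its quadratic phase holds in a ball that shrinks as $\|F'^{-1}\|$ grows. Convexity alone does not make the initial phase short: policy iteration, a Newton method for a convex system, can take exponentially many steps [4]. Global counts are known for polynomial systems with nonnegative coefficients, in terms of their size and coefficients [5], [6]. For entropy-regularized Bellman equations, the bounds of [7] depend on the discount factor.

Counts free of the condition number are known when $F$ is the gradient of a convex function whose Hessian varies slowly relative to itself. This is the subject of self-concordance [8] and its variants [9]. For the variants, [10] and [11] give counts of order $\beta R\log(1/\varepsilon)$, with their own curvature constant $\beta$ and radius $R$. These proofs measure progress by the value of the function, which is unavailable when $F'$ is nonsymmetric.

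We show that the order can take the place of that function. We assume that $F'(x)=(a_{ij})$ is an M-matrix with nonnegative row sums and that
$$|F_i''(x)(v,v)|\le\beta\Big[\sum_{j\ne i}|a_{ij}|(v_i-v_j)^2+\Big(\sum_ja_{ij}\Big)v_i^2\Big].\tag{1.3}$$
Starting from $F(x_0)\le0$, we set
$$B_k=F'(x_k)+\beta\,\mathrm{diag}|F(x_k)|,\qquad t_k=-\beta H_kF(x_k),\qquad x_{k+1}=x_k-\beta^{-1}\ln(\mathbf 1-t_k),\tag{1.4}$$
with the logarithm taken componentwise. This is (1.2) with $H_k\ge0$ and a diagonal matrix $\gamma_k\ge I$ of step lengths. If a supersolution lies above $x_0$, the iterates increase to the solution $x^*$, and
$$1-e^{-\beta\|x^*-x_{k+1}\|}\le\big(1-e^{-\beta\|x^*-x_k\|}\big)^2,\qquad k=0,1,\dots\tag{1.5}$$
in the maximum norm. No other constant of the problem appears. In large dimension, every method obeys a similar squaring law in the opposite direction.

The method is Newton's method after an exponential change of the unknowns and a rescaling of the equations. This change goes back to Cole and Hopf. It is standard for equations with quadratic growth in the gradient [12], [13] and in control theory [14]. The bracket in (1.3) is the *carré du champ* of Markov process theory. The matrix $B_k$ is a componentwise relative of the regularized Hessian in [11]. To our knowledge, the law (1.5), the lower bound and the resulting operation counts are new.

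Section 2 collects definitions and lemmas. Section 3 proves the convergence theorem, the lower bound and an extension to eigenvalue problems. The algorithm and its cost appear in Section 4, examples in Section 5, and a discussion in Section 6.

## 2. MATHEMATICAL PRELIMINARIES.

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, $\mathbf 1$ is the vector of ones, and $\beta>0$. Products, quotients and scalar functions of vectors are taken componentwise.

**DEFINITION 2.1.** We write $x\le y$ if $x_i\le y_i$ for all $i$, and $\langle x,y\rangle=\{u:x\le u\le y\}$. A point $x$ is a *subsolution* if $F(x)\le0$ and a *supersolution* if $F(x)\ge0$.

**DEFINITION 2.2.** A *Z-matrix* is a square matrix with nonpositive off-diagonal entries. It is an *M-matrix* if it has a nonnegative inverse.

We use three standard facts (see [3, §2.4]). A nonsingular Z-matrix with nonnegative row sums is an M-matrix. A Z-matrix $A$ with row sums at least $\delta>0$ is an M-matrix with $\|A^{-1}\|\le1/\delta$. An M-matrix remains one when a nonnegative diagonal matrix is added.

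**DEFINITION 2.3.** Let $D$ be an order interval or $\mathbb R^n$, and let $F$ be $C^2$ near $D$. We call $F$ *$\beta$-concordant* on $D$ if, for every $x\in D$, the matrix $F'(x)$ is a Z-matrix with nonnegative row sums and (1.3) holds for all $i$ and $v$.

Denote the bracket in (1.3) by $\Gamma_i(x;v)$. Expanding the squares gives
$$\Gamma_i(x;v)=2v_i(F'(x)v)_i-(F'(x)v^2)_i.\tag{2.1}$$
Multiplying the equations by positive constants does not change $\beta$.

**DEFINITION 2.4.** A $C^2$ function $g:\mathbb R^m\to\mathbb R$ is a *$\beta$-mean* if its gradient $p=\nabla g(x)$ is always a probability vector and
$$|g''(x)(v,v)|\le\beta\,\mathrm{Var}_p(v),\qquad \mathrm{Var}_p(v)=\sum_jp_jv_j^2-\Big(\sum_jp_jv_j\Big)^2.$$

**DEFINITION 2.5.** Let $B$ be an M-matrix, $b\ge0$ and $t^*=B^{-1}b$. A vector $t$ is *$\theta$-admissible* for $(B,b)$ if
$$t\ge0,\qquad Bt\le b,\qquad t\ge t^*-\theta\|t^*\|\mathbf 1.$$
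The only $0$-admissible vector is $t^*$.

**LEMMA 2.1.** *Let $F$ be $\beta$-concordant on $D$, let $x,x+v\in D$, and put $A=F'(x)$. Then*
$$F(x+v)\le F(x)+\beta^{-1}e^{\beta v}A(\mathbf 1-e^{-\beta v}),\tag{2.2}$$
$$F(x+v)\ge F(x)+\beta^{-1}e^{-\beta v}A(e^{\beta v}-\mathbf 1).\tag{2.3}$$

**PROOF.** Let $b=\pm\beta$ and $a=e^{bv}-\mathbf 1$. For $0\le s\le1$ put
$$x(s)=x+b^{-1}\ln(\mathbf 1+sa),\qquad g_i(s)=(1+sa_i)F_i(x(s)).$$
Each component of $x(s)$ lies between the corresponding components of $x$ and $x+v$, so $x(s)\in D$. With $w=x'(s)$ we have $a=b(\mathbf 1+sa)w$ and $x''(s)=-bw^2$. By (2.1),
$$g_i''(s)=(1+sa_i)\big[F_i''(x(s))(w,w)+b\,\Gamma_i(x(s);w)\big].$$
Thus $g_i$ is concave for $b=-\beta$ and convex for $b=\beta$. Now compare
$$g_i(1)=e^{bv_i}F_i(x+v)\quad\text{with}\quad g_i(0)+g_i'(0)=e^{bv_i}F_i(x)+b^{-1}(Aa)_i.$$
The concave case gives (2.2) and the convex case gives (2.3). ∎

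**LEMMA 2.2.**

*(a) Suppose each $F_i$ is a finite sum of terms $f(x_i-x_j)$ with $j\ne i$ and terms $f(x_i)$, where every $f$ is $C^2$ and satisfies $|f''|\le\beta f'$. Then $F$ is $\beta$-concordant.*

*(b) A weighted average plus a constant is a $\beta$-mean. So is $b^{-1}\ln\sum_jc_je^{bx_j}$, when $0<|b|\le\beta$ and $0\le c\ne0$.*

*(c) If $g,h_1,\dots,h_m$ are $\beta$-means, then $g(h_1,\dots,h_m)$ is a $\beta$-mean, with the same $\beta$.*

*(d) If $T_i(x)=g_i(x,0)$, where each $g_i$ is a $\beta$-mean of $n+1$ variables, then $x-T(x)$ is $\beta$-concordant.*

**PROOF.** (a) A term $f(x_i-x_j)$ contributes $f''\cdot(v_i-v_j)^2$ to $F_i''(v,v)$ and $f'\cdot(v_i-v_j)^2$ to $\Gamma_i$. The same holds for $f(x_i)$ with $v_j$ replaced by $0$. The sign conditions follow from $f'\ge0$.

(b) The second derivatives are $0$ and $b\,\mathrm{Var}_p(v)$, respectively.

(c) Put $\pi=\nabla g$ and $p^l=\nabla h_l$. The composition has gradient $p=\sum_l\pi_lp^l$. By the chain rule, its second derivative in the direction $v$ has modulus at most
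$$\beta\,\mathrm{Var}_\pi\big((p^l\cdot v)_l\big)+\beta\sum_l\pi_l\mathrm{Var}_{p^l}(v)=\beta\,\mathrm{Var}_p(v).$$

(d) Put $p=\nabla g_i(x,0)$ and $v_{n+1}=0$. Row $i$ of the Jacobian has off-diagonal entries $-p_j$ and sum $p_{n+1}$. Hence $\Gamma_i(x;v)=\sum_{j\le n+1}p_j(v_j-v_i)^2\ge\mathrm{Var}_p(v)$. ∎

**LEMMA 2.3.** *Let $B$ be an M-matrix, $b\ge0$, $\kappa\ge\|B\|\,\|B^{-1}\|$ and $\nu=\theta\|b\|/(2\kappa)$. If $\|B\tilde t-(b-\nu\mathbf 1)\|\le\nu$, then $t=\max(\tilde t,0)$ is $\theta$-admissible for $(B,b)$.*

**PROOF.** We have $b-2\nu\mathbf 1\le B\tilde t\le b$. Therefore $t\ge\tilde t\ge t^*-2\nu\|B^{-1}\|\mathbf 1$, and $2\nu\|B^{-1}\|\le\theta\|b\|/\|B\|\le\theta\|t^*\|$. Since $B$ is a Z-matrix, $(Bt)_i\le(B\tilde t)_i\le b_i$ when $\tilde t_i\ge0$, and $(Bt)_i\le0\le b_i$ otherwise. ∎

## 3. CONVERGENCE.

**THEOREM 3.1.** *Suppose that:*

*(i) $x_0\le y_0$ and $F(x_0)\le0\le F(y_0)$;*

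*(ii) $F$ is $\beta$-concordant on $D=\langle x_0,y_0\rangle$;*

*(iii) $F'(x)$ is nonsingular for $x\in D$;*

*(iv) $x_{k+1}=x_k-\beta^{-1}\ln(\mathbf 1-t_k)$, where $t_k$ is $\theta_k$-admissible for $(B_k,-\beta F(x_k))$, the matrix $B_k$ is given by (1.4), and $0\le\theta_k\le1/4$.*

*Then $F$ has exactly one zero $x^*$ in $D$. For any $R\ge\|x^*-x_0\|$ the following hold.*

*(a) The iteration is well defined, every $B_k$ is an M-matrix, $F(x_k)\le0$, and $x_k\le x_{k+1}\le x^*$.*

*(b) The numbers $E_k=e^{\beta\|x^*-x_k\|}-1$ satisfy*
$$E_{k+1}\le\frac{E_k^2}{1+2E_k}+\theta_kE_k.\tag{3.1}$$
*In particular,*
$$\|x^*-x_k\|\le(3/4)^ke^{\beta R}R.\tag{3.2}$$

*(c) If all $\theta_k=0$, then (1.5) holds. For $0<\varepsilon\le1/\beta$, we then have $\|x^*-x_k\|\le\varepsilon$ as soon as*
$$k\ge\frac{\beta R}{\ln2}+\log_2\ln\frac2{\beta\varepsilon}.\tag{3.3}$$

*(d) If $\theta_k=0$ and $\tau=\|t_k\|<1/2$, then*
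$$x_{k+1}\le x^*\le x_k+\beta^{-1}\ln\Big(\mathbf 1+\frac{t_k}{1-2\tau}\Big),\qquad\|x^*-x_{k+1}\|\le\frac{\tau^2}{\beta(1-2\tau)}.\tag{3.4}$$

**PROOF.** For large $c$, the continuous map $x-F(x)/c$ is isotone on $D$, and by (i) it maps $D$ into itself. Its iterates from $x_0$ increase to a zero of $F$. Let $x^*$ be any zero in $D$.

Suppose that $x=x_k$ is a subsolution in $\langle x_0,x^*\rangle$. Put
$$v=x^*-x,\quad r=-F(x)\ge0,\quad A=F'(x),\quad B=A+\beta\,\mathrm{diag}(r),\quad t^*=\beta B^{-1}r,\quad t=t_k.$$
By (ii) and (iii), $A$ and $B$ are M-matrices.

We first bound the step from above. Let $p=\mathbf 1-e^{-\beta v}$. Since $F(x+v)=0$, inequality (2.2) gives $Ap\ge\beta r(\mathbf 1-p)$, that is, $Bp\ge\beta r$. Hence
$$0\le t\le t^*\le p.\tag{3.5}$$
Every component of $p$ is less than $1$. So $x_{k+1}$ is defined and $x\le x_{k+1}\le x^*$. Applying (2.2) to the step $x_{k+1}-x$ gives
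$$F(x_{k+1})\le-r+\frac{At}{\beta(\mathbf 1-t)}=\frac{Bt-\beta r}{\beta(\mathbf 1-t)}\le0.$$
This proves (a) by induction.

We next bound the step from below. Let $z=e^{\beta v}-\mathbf 1\ge0$ and $E=E_k=\|z\|$. Inequality (2.3) gives $Az\le\beta r(\mathbf 1+z)$. Because $r\ge0$,
$$Bz\le\beta r(\mathbf 1+2z)\le(1+2E)\beta r.$$
Multiplying by $B^{-1}\ge0$, we obtain
$$t^*\ge\frac z{1+2E}.\tag{3.6}$$
By (3.5), $\|t^*\|\le\|p\|=E/(1+E)$. Therefore
$$e^{\beta(x^*-x_{k+1})}-\mathbf 1=z-(\mathbf 1+z)t\le z-\frac{(\mathbf 1+z)z}{1+2E}+\theta_kE\,\mathbf 1=\frac{z(2E\mathbf 1-z)}{1+2E}+\theta_kE\,\mathbf 1.$$
Since $z_i(2E-z_i)\le E^2$, this proves (3.1). It follows that $E_{k+1}\le\frac34E_k$. Together with $\beta\|x^*-x_k\|\le E_k$ and $E_0\le\beta Re^{\beta R}$, this gives (3.2). The sequence with $\theta_k=0$ does not depend on the zero $x^*$ that was chosen, so that zero is unique.

For (c), put $q_k=E_k/(1+E_k)=1-e^{-\beta\|x^*-x_k\|}$. With $\theta_k=0$, inequality (3.1) gives
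$$q_{k+1}\le\frac{E_k^2}{1+2E_k+E_k^2}=q_k^2,$$
which is (1.5). Thus $q_k\le(1-e^{-\beta R})^{2^k}\le\exp(-2^ke^{-\beta R})$. Under (3.3), this is at most $\beta\varepsilon/2\le1-e^{-\beta\varepsilon}$.

For (d), inequality (3.6) gives $E/(1+2E)\le\tau$. Hence $E\le\tau/(1-2\tau)$ and $1+2E\le1/(1-2\tau)$. Substituting in (3.6) and (3.1) gives (3.4). ∎

**REMARK 3.1.** The map $-F(-x)$ is also $\beta$-concordant. Applying the theorem to it gives supersolutions that decrease from $y_0$ to $x^*$ under the same law.

**REMARK 3.2.** If each $F_i$ is also concave, the argument gives a rate for the classical monotone Newton iteration, whose step is $A^{-1}r$. From $Az\le(1+E)\beta r$ we get $\beta A^{-1}r\ge z/(1+E)$. The function $\ln(1+z)-z/(1+E)$ increases on $[0,E]$. Hence $m_k=\beta\|x^*-x_k\|$ satisfies
$$m_{k+1}\le m_k-1+e^{-m_k}\le m_k^2/2.$$

We now show that (3.3) cannot be improved much. A *$(K,Q)$-method* works in $K$ rounds. In each round it chooses at most $Q$ points of $D$, using all earlier answers and any randomness. It receives $F$ and all its derivatives at these points. After the last round it outputs a vector $\hat x$. The proof below uses a chain of hidden directions, a device due to Nemirovski [15]. See [16] for a related bound on Euclidean contractions.

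**THEOREM 3.2.** *Let $K\ge0$ and $Q\ge1$ be integers, and let $\beta,R,\varepsilon>0$ satisfy*
$$\tanh(\beta\varepsilon/2)<\big(\tanh(\beta R/4)\big)^{2^K}.\tag{3.7}$$
*Then there is a dimension $n$ with the following property. For every $(K,Q)$-method on $D=[-R/2,R/2]^n$, there is a $C^\infty$ map $F$ satisfying (i)–(iii) of Theorem 3.1 for which $\|\hat x-x^*\|>\varepsilon$ with probability at least $3/4$.*

*Consequently, if $\beta R\ge1$ and $\beta\varepsilon\le1$, then accuracy $\varepsilon$ with probability greater than $1/4$, for all such $F$ in all dimensions, requires*
$$K\ge\frac{\beta R}{2\ln2}+\log_2\ln\frac2{\beta\varepsilon}-2.\tag{3.8}$$

**PROOF.** By rescaling $x$ we may take $\beta=1$. Define $\bar h_0=R/2$ and $\bar h_l=\ln\cosh\bar h_{l-1}$. Then $\tanh(\bar h_l/2)=\tanh^2(\bar h_{l-1}/2)$, so (3.7) says that $\bar h_K>\varepsilon$. Choose $\Delta>0$ with $\bar h_K-2K\Delta>\varepsilon$.

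Let $\psi$ be a smooth function with $0\le\psi'\le1$, with $\psi=0$ on $(-\infty,\Delta]$, and with $\psi'=1$ on $[2\Delta,\infty)$. Put $\varphi(h)=\int_0^h\tanh\psi(s)\,ds$. Then $\varphi=0$ on $(-\infty,\Delta]$, and
$$0\le\varphi'<1,\qquad0\le\varphi''\le1-\varphi'^2,\qquad\varphi(h)\ge\ln\cosh h-2\Delta\quad(h\ge0).\tag{3.9}$$

Choose an even $w\ge6$ with $K^2Q\exp(-w\Delta^2/R^2)\le1/8$, and let $n=(K+1)w$. Split $x$ into blocks $x^0,\dots,x^K\in\mathbb R^w$. Let $u^0,\dots,u^K$ be independent and uniformly distributed among the vectors in $\{-1,1\}^w$ with sum zero. Define
$$F^0(x)=x^0-\frac R2u^0,\qquad F^l(x)=x^l-\frac{\mathbf 1\cdot x^{l-1}}w\,\mathbf 1-\varphi\Big(\frac{u^{l-1}\cdot x^{l-1}}w\Big)u^l\quad(1\le l\le K).$$

We check the hypotheses. At $\pm(R/2)\mathbf 1$, the blocks $F^l$ with $l\ge1$ vanish and $F^0$ has the required sign. The Jacobian is unit lower triangular. In row $i$ of a block $l\ge1$, its off-diagonal entries are $-p_j$, where
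$$p_j=(1+\varphi'\,u^l_iu^{l-1}_j)/w$$
is a probability vector on block $l-1$. So $F'$ is a nonsingular Z-matrix with nonnegative row sums.

Given a direction $v$, put $h=u^{l-1}\cdot v^{l-1}/w$. The vector $p$ is uniform on each of the two sign classes of $u^{l-1}$ and gives them the masses $(1\pm\varphi')/2$. The averages of $v^{l-1}$ over these classes differ by $2h$. By (3.9),
$$\Gamma_i(x;v)\ge\mathrm{Var}_p(v^{l-1})\ge(1-\varphi'^2)h^2\ge\varphi''h^2=|F_i''(x)(v,v)|.$$
The block $F^0$ is affine. Thus $F$ is $1$-concordant.

The zero of $F$ has blocks $h_lu^l$, where $h_0=R/2$ and $h_l=\varphi(h_{l-1})\in[0,R/2]$. The function $\ln\cosh$ is increasing and $1$-Lipschitz on $[0,\infty)$. So (3.9) gives $h_l\ge\bar h_l-2l\Delta$ by induction, and $h_K>\varepsilon$. An output with error at most $\varepsilon$ must therefore have the sign pattern $u^K$ in its last block.

Let $F_{[k]}$ be obtained from $F$ by deleting the terms containing $\varphi$ in all blocks $l\ge k$. It depends only on $u^0,\dots,u^{k-1}$. Consider a simulated run in which round $k$ is answered with $F_{[k]}$. Its points in round $k$ are independent of $u^{k-1},\dots,u^K$, and its output is independent of $u^K$.

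Let $x$ be a point of round $k$ and let $l\ge k$. The number $u^{l-1}\cdot x^{l-1}/w$ is the average of $x^{l-1}$ over a random half of its components, minus its full average. By Hoeffding's inequality for sampling without replacement [17], it is at least $\Delta$ with probability at most $\exp(-w\Delta^2/R^2)$. There are at most $K^2Q$ such numbers. So with probability at least $7/8$, all of them are less than $\Delta$.

In that event, $F=F_{[k]}$ near every point of round $k$. By induction on $k$, the true and simulated runs then coincide. The simulated output has the sign pattern $u^K$ with probability at most $\binom w{w/2}^{-1}<1/8$. The true run therefore succeeds with probability at most $1/4$. By averaging, the same holds for some fixed choice of $u^0,\dots,u^K$.

Finally, failure of (3.7) means that $2^K\ln\coth(\beta R/4)\ge\ln\coth(\beta\varepsilon/2)$. The right side is at least $\ln(2/(\beta\varepsilon))$. For $\beta R\ge1$ we have $\ln\coth(\beta R/4)=2\,\mathrm{artanh}(e^{-\beta R/2})\le4e^{-\beta R/2}$. This gives (3.8). ∎

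The next theorem treats a singular Jacobian and needs no starting subsolution. It halves a diagonal shift repeatedly, as is done for matrices in [18].

**THEOREM 3.3.** *Let $\beta$, $R$ and $0<\varepsilon\le R$ be given, and suppose that:*

*(i) $F$ is $\beta$-concordant on $\mathbb R^n$ and $\|F'(x)\|\le1$ for all $x$;*

*(ii) $F(x+c\mathbf 1)=F(x)$ for all $x$ and all real $c$;*

*(iii) $F(u)=\lambda\mathbf 1$ for some real $\lambda$ and some $u$ with $\max_iu_i-\min_iu_i\le R$.*

*Then $O((1+\beta R)\log(2R/\varepsilon))$ steps of the iteration of Theorem 3.1, applied to shifts of $F$ with $\theta_k=1/4$, produce $x$ with $\|F(x)-\lambda\mathbf 1\|\le\varepsilon$. Neither $\lambda$ nor $u$ need be known. Every matrix $B_k$ that occurs has row sums at least $\varepsilon/(4R)$ and norm at most $2+10\beta R$.*

**PROOF.** By (ii) we may assume $0\le u\le R\mathbf 1$. We work in stages with $\delta=1,\frac12,\frac14,\dots$. Each stage begins with a vector $x$ and a number $c$ such that
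$$x\ge0,\qquad F(x)+\delta x\le c\mathbf 1,\qquad c-\lambda\le4\delta R.\tag{3.10}$$
For $\delta=1$ take $x=0$ and $c=\max_iF_i(0)$. This is valid because $\|F(0)-F(u)\|\le R$.

The map $G(y)=F(y)+\delta y-c\mathbf 1$ is $\beta$-concordant. Every average of its Jacobians is a Z-matrix with row sums $\delta$, hence an M-matrix. So $G(y)\le G(y')$ implies $y\le y'$.

Put $g=(c-\lambda)/\delta\le4R$. Then
$$G(u+g\mathbf 1)=\delta u\ge0,\qquad G(u+(g-R)\mathbf 1)=\delta(u-R\mathbf 1)\le0.$$
Thus Theorem 3.1 applies to $G$ on $\langle x,u+g\mathbf 1\rangle$, and the zero $x^\delta$ of $G$ satisfies
$$\|x^\delta-g\mathbf 1\|\le R,\qquad0\le x^\delta-x\le5R\mathbf 1.\tag{3.11}$$

Suppose that $\delta>\varepsilon/(2R)$. By (3.2), $\lceil4(5\beta R+\ln5)\rceil$ steps give a subsolution $x'$ of $G$ with $\|x^\delta-x'\|\le R$. Then $\mu=\min_ix_i'\ge g-2R$. Replace $x$ by $x'-\mu\mathbf 1$ and $c$ by $c-\delta\mu$. The first two inequalities of (3.10) hold with $\delta$, and hence with $\delta/2$. The new value of $c-\lambda$ is $\delta(g-\mu)\le2\delta R$. So (3.10) holds for the next stage.

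At the first stage with $\delta\le\varepsilon/(2R)$, take $\lceil4(5\beta R+\ln(10R/\varepsilon))\rceil$ steps. These give $\|x^\delta-x'\|\le\varepsilon/2$. By (3.11),
$$\|F(x^\delta)-\lambda\mathbf 1\|=\delta\|g\mathbf 1-x^\delta\|\le\varepsilon/2.$$
Hence $\|F(x')-\lambda\mathbf 1\|\le\varepsilon$. Summing over the stages gives the count. Throughout, $\delta\ge\varepsilon/(4R)$, $\|G'\|\le2$ and $\|G(x_k)\|\le10R$. This gives the bounds on $B_k$. ∎

## 4. ALGORITHM.

Under conditions (i)–(iii) of Theorem 3.1, the method with exact linear solves is as follows.

**Step 1.** Find $\beta$, for example by Lemma 2.2, and a subsolution $x_0$. Set $k=0$.

**Step 2.** Compute $r=-F(x_k)$ and $B_k=F'(x_k)+\beta\,\mathrm{diag}(r)$.

**Step 3.** Solve $B_kt=\beta r$ and put $\tau=\|t\|$.

**Step 4.** Set $x_{k+1}=x_k-\beta^{-1}\ln(\mathbf 1-t)$.

**Step 5.** If $\tau^2\le\beta\varepsilon(1-2\tau)$, stop. By (3.4), $0\le x^*-x_{k+1}\le\varepsilon\mathbf 1$. Otherwise increase $k$ by one and return to Step 2.

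**REMARK 4.1.** The algorithm uses neither $R$, nor $y_0$, nor a bound on $F'^{-1}$. By Lemma 2.3, Step 3 may be replaced by an approximate solve, which needs only products with $F'(x_k)$. The error is then controlled by (3.2).

We count arithmetic operations, exponentials and logarithms at unit cost. We use the following result of Cohen et al. [19, Theorem 4.1]. Let $B$ be a nonsingular row diagonally dominant $n\times n$ matrix with $N$ nonzero entries. Let $\kappa$ bound the condition numbers of $B$ and of its diagonal. Then a randomized algorithm finds, with high probability, a vector $t$ with $\|Bt-b\|_2\le\eta\|b\|_2$ in $(N+n^{1+o(1)})\log^{O(1)}(n\kappa/\eta)$ operations.

**COROLLARY 4.1.** *In Theorem 3.3, suppose that $F'$ has at most $N$ nonzero entries, with $N\ge n$, and that $F$ and $F'$ can be evaluated in $O(N)$ operations. Then the vector $x$ can be computed with an expected number of operations*
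$$(1+\beta R)\,N^{1+o(1)}\log^{O(1)}\big(2(1+\beta R)R/\varepsilon\big).$$

**PROOF.** Put $\kappa=4R(2+10\beta R)/\varepsilon$. By Theorem 3.3, $\kappa$ bounds the maximum-norm condition numbers of $B_k$ and of its diagonal. The Euclidean condition numbers are at most $n\kappa$. A relative Euclidean residual $\eta=1/(16\kappa\sqrt n)$ meets the hypothesis of Lemma 2.3 with $\theta=1/4$. The residual can be checked, and a failed solve repeated. Multiplying by the number of steps gives the bound. ∎

## 5. EXAMPLES.

**EXAMPLE 5.1 (sharpness).** Let $n=1$, $\beta=1$ and $F(x)=1-e^{x^*-x}$. Then (1.4) gives $t_k=q_k/(1+q_k)$, so (1.5) holds with equality at every step.

Table 1 evaluates the two general bounds for $\beta\varepsilon=10^{-12}$. Its entries are values of (3.3) and (3.8), not experimental results.

*Table 1*

| $\beta R$ | Steps sufficient for (1.4) | Rounds necessary for any method, $n$ large |
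|---|---|---|
| 1 | 7 | 4 |
| 10 | 20 | 11 |
| 100 | 150 | 75 |

**EXAMPLE 5.2 (the role of the order).** For $\delta>0$, the system
$$F_1=e^{x_1-x_2}-1+\delta x_1,\qquad F_2=e^{x_2-x_1}-1+\delta x_2$$
is $1$-concordant and has the zero $0$. One Newton step from $(h,0)$ leads to a point $x'$ with
$$e^{-h}x_1'+e^hx_2'=2(\cosh h-1)/\delta.$$
For any fixed $h\ne0$, this is unbounded as $\delta\to0$. So Newton's method admits no one-step estimate depending on $\beta$ alone in any ball about the solution. The sign of the residual is what makes (3.6) possible.

**EXAMPLE 5.3 (networks and decomposable operators).** Lemma 2.2(a) covers networks with branch laws such as $e^s$, $\sinh s$, $\arctan s$ and $\tanh s$. The laws may differ in the two directions of a branch.

As one instance, consider $-\nabla^2u+c|\nabla u|^2+u=g$ with zero boundary values, where the function $c$ may change sign and $|c|\le\beta$. On a square grid of width $h$, replace the first two terms at node $i$ by
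$$\sum_{j\text{ adjacent to }i}\frac{e^{c_i(u_i-u_j)}-1}{c_ih^2},$$
taking the limit when $c_i=0$. Theorem 3.1 applies with $y_0=-x_0=\|g\|\mathbf 1$ and $R=2\|g\|$. The total number of steps is bounded independently of the mesh and the domain.

Monotonically decomposable operators [20] were left for later work in [2]. Consider
$$F_i(x)=f_i(x_i)+\sum_{j\ne i}f_{ij}(x_i-x_j)+\sum_jg_{ij}(x_i+x_j),$$
where all the functions satisfy the condition of Lemma 2.2(a) and $f_i'>0$. This map is isotone when the $f_{ij}$ are absent. Put
$$\Phi_i(u,w)=f_i(u_i)+\sum_{j\ne i}f_{ij}(u_i-u_j)+\sum_jg_{ij}(u_i-w_j),\qquad\tilde F(u,w)=\big(\Phi(u,w),-\Phi(-w,-u)\big).$$
Then $\tilde F$ is $\beta$-concordant, and its Jacobian has positive row sums. Suppose that $\tilde F(u_0,w_0)\le0$ and $u_0\le-w_0$. Then $(-w_0,-u_0)$ is a supersolution. The unique zero between these points is fixed by the symmetry $(u,w)\mapsto(-w,-u)$. It therefore has the form $(x^*,-x^*)$ with $F(x^*)=0$. The iteration gives nested enclosures $u_k\le x^*\le-w_k$, and the larger of the two errors obeys (1.5).

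**EXAMPLE 5.4 (regularized stochastic games).** Let
$$T_i(x)=b_i^{-1}\ln\sum_a\pi_{ia}\exp\Big(b_i\Big(c_{ia}+\gamma\sum_jP_{iaj}x_j\Big)\Big).$$
Here $\pi_i$ and $P_{ia}$ are probability vectors, $c_{ia}\ge0$, $0\le\gamma<1$, and $b_i=\pm\beta$ according to the player who moves at state $i$. By Lemma 2.2, $x-T(x)$ is $\beta$-concordant, and its Jacobian has row sums $1-\gamma$. The origin is a subsolution, and large constant vectors are supersolutions. If the values of the game are at most $R$, then (3.3) applies. The discount factor enters only through $R$.

**EXAMPLE 5.5 (nonnegative tensors).** Let $f_1,\dots,f_n$ be nonzero homogeneous polynomials of degree $d$ with nonnegative coefficients, $N$ of which are nonzero. Suppose that the Perron problem $f_i(\xi)=\rho\,\xi_i^d$ has a positive solution with $\max\xi_i/\min\xi_i\le L$, where $L\ge3$ is known.

By Lemma 2.2, $T_i(x)=d^{-1}\ln f_i(e^x)$ is a $d$-mean. Apply Corollary 4.1 to $F=(x-T(x))/2$ with $\beta=d$, $R=\ln L$ and tolerance $\varepsilon/(2d)$, where $\varepsilon\le1$. We obtain $\xi>0$ with
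$$e^{-\varepsilon}\rho\le f_i(\xi)/\xi_i^d\le e^\varepsilon\rho\qquad\text{for all }i.$$
For fixed $d$, the expected cost is $N^{1+o(1)}\log^{O(1)}(L/\varepsilon)$. No spectral gap is assumed.

A bound of this kind was known for matrices [18]. For tensors, the Newton–Noda iteration converges with an asymptotically quadratic rate [21], and convex programming gives polynomial time [22].

**EXAMPLE 5.6 (exchange economies).** Suppose that every good has unit supply. Agent $a$ owns the amount $m_a\omega_{aj}$ of good $j$ and has CES preferences with weights $\alpha_{aj}$ and elasticity $\sigma_a\in(1,\sigma]$. Here $m_a>0$, and $\omega_a,\alpha_a$ are probability vectors with $N$ nonzero entries in total. The demand at prices $p$ is
$$X_j(p)=\sum_am_a\alpha_{aj}p_j^{-\sigma_a}\frac{\sum_l\omega_{al}p_l}{\sum_l\alpha_{al}p_l^{1-\sigma_a}}.$$
Suppose that $X(p)=\mathbf 1$ has a positive solution whose price ratios are at most a known $L\ge3$.

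Put $x=\ln p$ and introduce one further unknown $z_a$ for each agent. Define
$$S_a(x)=\frac1{\sigma_a}\Big(\ln\sum_l\omega_{al}e^{x_l}-\ln\sum_l\alpha_{al}e^{(1-\sigma_a)x_l}\Big),$$
$$T_j(x,z)=\frac1\sigma\ln\sum_am_a\alpha_{aj}e^{\sigma_az_a+(\sigma-\sigma_a)x_j}.$$
These are $\sigma$-means by Lemma 2.2(b) and (c). Moreover $\min_lx_l\le S_a(x)\le\max_lx_l$, and
$$T_j(x,S(x))-x_j=\sigma^{-1}\ln X_j(e^x).$$
Hence $F(x,z)=\frac12(x-T(x,z),\,z-S(x))$ satisfies the conditions of Theorem 3.3 with $\lambda=0$, $\beta=\sigma$ and $R=\ln L$. Its Jacobian has $O(N)$ nonzero entries.

Since $T$ is $1$-Lipschitz, $\|F(x,z)\|\le\varepsilon/(4\sigma)$ implies $e^{-\varepsilon}\le X_j(e^x)\le e^\varepsilon$ for every good. For $\varepsilon\le1$, Corollary 4.1 finds such prices at expected cost $\sigma N^{1+o(1)}\log^{O(1)}(\sigma L/\varepsilon)$. The earlier high-accuracy methods known to us [23], [24] cover more general gross substitutes economies, with polynomial running times of higher degree.

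## 6. DISCUSSIONS.

(i) The order enters through the inequalities $r\ge0$ and $B_k^{-1}\ge0$. They allow (3.6) to compare the step with the error directly, so no norm of an inverse is ever estimated. This is the gain from the approach proposed in [2].

(ii) Our counts are counts of linearizations. The matrix $B_k$ is not produced by a rank-one secant update, and we make no claim about Broyden's update itself. Theorem 3.1 does cover any procedure that supplies admissible directions. By (3.1), its convergence is superlinear when $\theta_k\to0$.

(iii) Condition (1.3) and the sign of the row sums are real restrictions. Nonsmooth Bellman and Shapley equations correspond to $\beta\to\infty$, and no polynomial bound for them follows. By Theorem 3.2, the linear dependence on $\beta R$ cannot be removed from a bound that is independent of the dimension.

(iv) The terms $\log_2\ln(2/(\beta\varepsilon))$ in (3.3) and (3.8) agree exactly. The best coefficient of $\beta R$ lies between $1/(2\ln2)$ and $1/\ln2$, and we have not determined it. The operation counts assume exact real arithmetic.
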